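# Unique Continuation and the Controllability Time of Analytic Linear Functional Differential Equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study $n$-dimensional linear retarded systems whose coefficients are real analytic in time. The lags are constant, at most $\tau$, and need not be commensurate. Distributed lags with analytic kernels are allowed. We prove that, after an initial transient, an output which vanishes or is analytic for a time longer than $n\tau+\varepsilon$ can lose this property only at isolated instants that do not depend on the solution. It follows that a system with undelayed controls which is controllable in $\mathbb R^n$ on some interval is controllable on every interval longer than $(n-1)\tau$ whose right endpoint avoids a discrete set. The constants are sharp, and the exceptional instants cannot be omitted. We obtain corresponding bounds for singular arcs, pointwise degeneracy and attainable sets in function space. Finally, if the distributed kernels are absent or are analytic on the whole plane, the solution operator has rank either $n$ or infinity after time $n\tau$. In particular, the solutions of such a system cannot all vanish in finite time.

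## §1. Introduction.

The control systems considered here are those of equation (2.2) below, with state memory $\tau$ and control memory $\rho$. Banks and Jacobs [B-1] proved a maximal principle for linear hereditary systems, and then studied the analyticity of the fundamental matrix as a means of locating the zeros of the multipliers. Their analysis treats each interval of analyticity separately. It does not say whether a multiplier that has vanished for a long time can become nonzero again. This question determines how long an optimal control can remain singular and how long an attainable set can continue to gain dimension.

For analytic ordinary differential equations the identity theorem settles the matter, and controllability on one interval implies controllability on all [S-3]. For hereditary systems with *constant* coefficients there is a substitute theory, based largely on the characteristic determinant. It includes rank conditions for controllability in $\mathbb R^n$ [K-2], Henry's theorem on small solutions [H-1, V-1], Popov's work on pointwise degeneracy [P-1], and the stabilization of attainable sets in function space [B-2, S-1]. Recent bounds for difference equations with incommensurate or distributed lags [M-1, F-1] also assume constant coefficients.

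For time-varying systems there are sufficient rank conditions [W-1], and small solutions have been excluded under nondegeneracy assumptions on analytic coefficients [C-1]. The closest result in spirit is that of Coron and Nguyen [C-2]. They show that the optimal control time of certain hyperbolic systems survives analytic, but not smooth, dependence on time. We know of no bound on the controllability time of general analytic retarded systems, even with one lag. We obtain the sharp bound here, with no assumption of nondegeneracy, periodicity or commensurability.

Section 2 fixes the notation, and section 3 develops a ring of Volterra operators. In section 4 we first show that the fundamental matrix is piecewise analytic up to the endpoints of its pieces (Theorem 4.1). This answers the question left open after Theorem 5.2 of [B-1], and removes the commensurability assumed there. We then prove the main result, the unique continuation theorem (Theorem 4.2).

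Section 5 contains the applications to control. Theorem 5.1 gives the controllability time $(n-1)\tau+\rho$ outside a discrete set of terminal times. Theorem 5.2 bounds singular arcs and pointwise degeneracy outside a countable set of terminal times. Theorem 5.3 extends the autonomous results in function space, up to finite codimension.

In section 6 we assume that the distributed kernels, if any, are analytic on $\mathbb R^2$. We prove that the system either remains infinite dimensional for all time or collapses to dimension exactly $n$. Thus the extinction of all solutions found by Winston and Yorke [W-2] is impossible in this class. So is fixed-time stabilization by delayed feedback, which can be achieved with nonanalytic gains [K-1, Z-1, Z-2]. Section 7 gives examples showing sharpness. Time-varying lags are not treated.

Three ingredients come from elsewhere. The ring of section 3 is a one-variable model of the microdifferential operators of Sato, Kawai and Kashiwara [S-2], and its division, Ore and finiteness properties are familiar in that theory. We include elementary proofs. Elimination over Ore rings is an established tool for systems with point lags [A-1, X-1]. The counting in Theorem 4.2 adapts Tamari's argument for the Ore condition [T-1].

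## §2. Notation, Definitions, and General Hypotheses.

Vectors are columns. A subset of $\mathbb R$ is *discrete* if it meets each bounded interval in a finite set. A function is *analytic on a set* if it is real analytic on a neighborhood of that set. A locally integrable function is *analytic at* $c$ if it agrees almost everywhere near $c$ with an analytic function, and is *singular at* $c$ otherwise. Vanishing on an interval is also understood almost everywhere. A function is *piecewise analytic* (pwa) if every compact interval splits into finitely many closed intervals, inside each of which it agrees with a function analytic on that closed interval.

An *analytic hereditary operator with memory* $\tau\ge0$ is an operator
$$
(Mx)(t)=\sum_{i=0}^{q}A_i(t)x(t-\theta_i)+\sum_{i=1}^{q}\int_{t-\theta_i}^{t-\theta_{i-1}}H_i(t,s)x(s)\,ds. \tag{2.1}
$$
Here $0=\theta_0<\dots<\theta_q=\tau$, the real matrices $A_i$ are analytic on $\mathbb R$, and $H_i$ is analytic on the closed strip $\theta_{i-1}\le t-s\le\theta_i$. Any of these matrices may vanish.

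Throughout, $M$ is such an operator of size $n\times n$ with memory $\tau>0$. The control system is
$$
\dot x=Mx+Bu, \tag{2.2}
$$
where $B$ is an $n\times m$ analytic hereditary operator with memory $\rho\ge0$. In section 4 we consider instead a scalar output $y=Cx$, where $C$ is a $1\times n$ analytic hereditary operator with memory $\rho$. In either case we put
$$
N=(n-1)\tau+\rho .
$$
We write $\Lambda$ for the discrete set of nonnegative integer combinations of all the lags present.

A *solution on* $(\sigma,\infty)$ is a locally integrable function on $\mathbb R$ which, on $(\sigma,\infty)$, is locally absolutely continuous and satisfies $\dot x=Mx$ almost everywhere. Let $\mathcal C=C([-\tau,0],\mathbb R^n)$ and $x_T=x(T+\cdot)|_{[-\tau,0]}$. The solution operator $x_\sigma\mapsto x_T$ on $\mathcal C$ is denoted by $S(T,\sigma)$.

The fundamental matrix $X(t,s)$ vanishes for $t<s$, equals $I$ at $t=s$, and solves $\dot x=Mx$ for $t>s$. If $x$ is locally absolutely continuous and vanishes on a left half-line, then
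$$
x(t)=\int X(t,s)f(s)\,ds,\qquad f=\dot x-Mx. \tag{2.3}
$$
A $C^1$ initial function at $\sigma$ can be extended to the left with bounded support. The corresponding solution therefore has the form (2.3), with $f$ bounded and compactly supported in $(-\infty,\sigma]$. Conversely, each such $f$ gives a continuous solution on $(\sigma,\infty)$.

We reverse time in the adjoint equation. Let $M^\dagger$ be the operator (2.1) with coefficients $A_i(\theta_i-t)^\top$ and $H_i(-s,-t)^\top$. It is the transpose of $M$ for the pairing $\int f(-t)^\top g(t)\,dt$, and $M^{\dagger\dagger}=M$. Its fundamental matrix is $X^\dagger(t,s)=X(-s,-t)^\top$. Hence, if (2.2) starts from rest and $u$ is bounded with compact support,
$$
\eta^\top x(T)=\int\omega(s)^\top u(s)\,ds,\qquad
\omega(s)=\big(B^\dagger X^\dagger(\cdot,-T)\eta\big)(-s). \tag{2.4}
$$
We call $\omega$ the *switching function* of $(T,\eta)$. It vanishes for $s>T$.

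## §3. A Ring of Volterra Operators.

Let $\mathcal V$ be the set of pairs $P=(a,k)$, where $a(t)$ and $k(t,s)$ are real analytic germs at the origin. A pair acts on germs at $0$ of integrable functions by
$$
(Pf)(t)=a(t)f(t)+\int_0^tk(t,s)f(s)\,ds .
$$
Composition corresponds to the product
$$
(a,k)(b,l)=\Big(ab,\ a(t)l(t,s)+k(t,s)b(s)+\int_s^tk(t,r)l(r,s)\,dr\Big), \tag{3.1}
$$
which makes $\mathcal V$ a ring. The action preserves analytic germs. Also, the values of $Pf$ on one side of $0$ depend only on the values of $f$ on that side.

We write $a$ for $(a,0)$ and $J$ for $(0,1)$. The identities
$$
(0,k)=J\,\big(k(t,t),\partial_tk\big)=\big(k(t,t),-\partial_sk\big)\,J \tag{3.2}
$$
show that $J\mathcal V=\mathcal VJ$ is the set of pairs with $a=0$.

Let $P\ne0$. If $a\neq0$, we say that $P$ has *order* $0$ and *symbol* $a$. Otherwise
$$
k=\frac{(t-s)^{p-1}}{(p-1)!}\,k_1,\qquad k_1(t,t)\not\equiv0,
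$$
and $P$ has order $p$ and symbol $k_1(t,t)$. By (3.1), orders add and symbols multiply, so $\mathcal V$ has no zero divisors. Let $d(P)$ be the multiplicity of $0$ as a zero of the symbol.

For small $c$, the *translate* of $P$ is $(a(c+t),k(c+t,c+s))$. Translation respects sums and products. A nonzero $P$ has nonzero translates, and these have $d=0$ for all small $c\ne0$.

**Lemma 3.1.** *A square matrix $(a,k)$ over $\mathcal V$ is invertible if $a(0)$ is invertible. Every nonzero $P\in\mathcal V$ has the form $J^pU\,(t^d,k)$, with $U$ invertible and $d=d(P)$. If $d(P)=0$ and $Pf$ is analytic, then $f$ is analytic.*

*Proof.* For the first assertion we may take $a=I$. If $|k|\le K$ on a complex bidisc about the origin, its $j$th iterated kernel is bounded by $K^j|t-s|^{j-1}/(j-1)!$. So the Neumann series converges. The factorization follows from repeated use of (3.2). The last assertion follows because $Jf$ is analytic only when $f$ is. ∎

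Let $\mathcal K\subset\mathcal V$ be the commutative subring of pairs in which $a$ is constant and $k$ depends only on $t-s$.

**Lemma 3.2.** *Let $P=(t^d,k)$. Every $F\in J\mathcal V$ can be written as*
$$
F=QP+\sum_{j<d}R_j\,t^j,\qquad Q\in\mathcal V,\quad R_j=(0,r_j(t-s))\in\mathcal K .
$$

*Proof.* Write the kernel $f$ of $F$ and the unknown kernel $g$ of $Q=(0,g)$ in the variables $t$ and $w=t-s$. Fix a small $\delta>0$. For $\varepsilon\le\delta/2$, consider the Banach space of bounded holomorphic functions on $\{|t|<\delta,\ |w|<\varepsilon\}$ with real Taylor coefficients. For $h$ in this space, Taylor's formula about $t=w$ gives
$$
h=(t-w)^d\,Dh+\sum_{j<d}r_j(w)(t-w)^j .
$$
By Cauchy's estimates and the maximum principle, the linear operator $D$ has a bound depending only on $d$ and $\delta$.

The kernel of $QP$ is $(t-w)^dg+Wg$, where
$$
(Wg)(t,w)=\int_0^wg(t,v)\,k(t-v,t-w)\,dv .
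$$
Since $\|W\|=O(\varepsilon)$, the equation $g=D(f-Wg)$ has a solution when $\varepsilon$ is small. The kernel of $F-QP$ then has the form $\sum_{j<d}r_j(t-s)s^j$, as required. ∎

**Lemma 3.3.** *Given $P\ne0$ and $Q$ in $\mathcal V$, there are $P'$ and $Q'\neq0$ with $Q'Q=P'P$.*

*Proof.* First let $P=(t^d,k)$. Divide $Jt^iQ$ by $P$ for $i=0,\dots,d$. The remainders give $d+1$ vectors in $\mathcal K^d$, and these satisfy a nontrivial linear relation with coefficients $c_i$ in the commutative domain $\mathcal K$. Put $Q'=\sum c_iJt^i$. Then $Q'Q\in\mathcal VP$. The kernel of $Q'$ is a polynomial in $s$ whose coefficients, functions of $t-s$, are the kernels of the $c_iJ$. Hence $Q'\neq0$.

In general, write $P=J^pUP_1$ as in Lemma 3.1 and choose $Q'\ne0$ with $Q'Q\in\mathcal VP_1$. Then $J^pQ'Q\in J^p\mathcal VUP_1=\mathcal VP$. ∎

By Ore's theorem, $\mathcal V$ has a division ring of left fractions. Linear dependence of rows will always mean dependence with coefficients on the left. It is the same over $\mathcal V$ as over this division ring. In particular, a matrix with more rows than columns has dependent rows.

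A *global pair* $P=(a,k)$ has $a$ analytic on $\mathbb R$ and $k$ analytic on the diagonal of $\mathbb R^2$. Its translate by any $c\in\mathbb R$ defines an element $P[c]\in\mathcal V$.

**Lemma 3.4.** *Let $v_1,\dots,v_l$ be rows of global pairs. Then $v_1[c],\dots,v_l[c]$ are dependent either for every $c$ or for no $c$.*

*Proof.* Since $\mathbb R$ is connected, it suffices to show that dependence and independence of rows over $\mathcal V$ both persist under small translations. For dependence, translate the relation.

For independence we use induction on $l$, the case $l=1$ being clear. Choose a column in which $v_1$ is nonzero. By Lemma 3.3 there are rows $v_i'=a_iv_i-b_iv_1$, $i\geq2$, which have $a_i\ne0$ and vanish in that column. They are independent, and by induction so are their small translates. These translates still vanish in the chosen column, while the translate of $v_1$ does not. Thus the translates of $v_1,\dots,v_l$ span a space of dimension $l$ over the division ring. ∎

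**Lemma 3.5.** *Let $P\neq0$. The integrable germs $f$ which vanish on a given side of $0$, and for which $Pf$ is analytic, form a space of dimension at most $d(P)$.*

*Proof.* By reflection and Lemma 3.1, we may suppose that $f=0$ for $t<0$ and that $P=(t^d,k)$ with $d\ge1$. The analytic germ $Pf$ vanishes on the left, so $Pf=0$. Dividing $(0,k)$ by $P$, we obtain
$$
t^df+\sum_{j<d}r_j*(t^jf)=0 \tag{3.3}
$$
near $0$, where $*$ denotes convolution.

Take $d+1$ such germs, and choose a small $\varepsilon$ such that all of them satisfy (3.3) on $(0,\varepsilon)$. Set them and the $r_j$ equal to zero outside $[0,\varepsilon]$. For any linear combination $f$, the left side of (3.3) is now integrable and supported in $[\varepsilon,2\varepsilon]$. Consequently the vector $Y(\lambda)=\big(\int t^jf(t)e^{-\lambda t}dt\big)_{0\le j<d}$ satisfies
$$
Y'=A(\lambda)Y+g(\lambda),\qquad g(\lambda)=O(e^{-\varepsilon\lambda})\quad(\lambda\to+\infty).
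$$
Here $g$ depends linearly on $f$, while $A(\lambda)$ is independent of $f$ and tends to a nilpotent matrix. In a suitable norm, $|A(\lambda)|\le\varepsilon/2$ for large $\lambda$.

Let $\Phi$ be the transition matrix of $A$. Then $-\int_\lambda^\infty\Phi(\lambda,\xi)g(\xi)\,d\xi$ is a particular solution of size $O(e^{-\varepsilon\lambda})$. Its difference from $Y$ lies in the $d$-dimensional space of homogeneous solutions and depends linearly on $f$. Some nontrivial combination $f$ therefore has $Y=O(e^{-\varepsilon\lambda})$.

For this $f$, the entire function $\int_0^\varepsilon e^{\lambda(\varepsilon-t)}f(t)\,dt$ has exponential type. It is bounded on the closed left half-plane and on the positive real axis. The Phragmén–Lindelöf theorem, applied in the two remaining quadrants, shows that it is constant. It tends to $0$ as $\lambda\to-\infty$, so $f=0$. ∎

## §4. Analyticity and Unique Continuation.

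For a locally integrable $x$, let $x[c]$ be the germ of $x(c+\cdot)$ at $0$. For germs we write $f\sim g$ if $f-g$ is analytic.

**Lemma 4.1.** *For an operator (2.1) of any size, define matrices of global pairs by*
$$
M_i=\big(A_i(t),\ H_{i+1}(t,s-\theta_i)-H_i(t,s-\theta_i)\big),\qquad H_0=H_{q+1}=0 .
$$
*Then $(Mx)[c]\sim\sum_iM_i[c]\,x[c-\theta_i]$ for every $c$ and every locally integrable $x$.*

*Proof.* For $t$ near $c$, split the $i$th integral in (2.1) as
$$
\int_{c-\theta_i}^{c-\theta_{i-1}}+\int_{c-\theta_{i-1}}^{t-\theta_{i-1}}-\int_{c-\theta_i}^{t-\theta_i}.
$$
The first term is analytic in $t$, because $H_i$ is analytic on the closed strip. The other two terms give the stated kernels. ∎

Put $L_0=I-JM_0$ and $L_i=-JM_i$ for $i\ge1$. By Lemma 3.1, $L_0[c]$ is invertible for every $c$. If $x$ solves $\dot x=Mx$ near $c$, integration gives
$$
\sum_{i=0}^qL_i[c]\,x[c-\theta_i]\sim0. \tag{4.1}
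$$

**Theorem 4.1.** *For every $s$, the functions $X(\cdot,s)$ and $CX(\cdot,s)$ are pwa and are analytic outside $s+\Lambda$.*

*Proof.* Let $x$ be a column of $X(\cdot,s)$. Then $x[c]=0$ for $c<s$. Relation (4.1) holds for $c>s$, and it holds for $c=s$ with a step function on the right side. Solve it for $x[c]$ by inverting $L_0[c]$. The ring $\mathcal V$ preserves analytic germs, and it also preserves germs which agree with an analytic germ on each side of $0$. Induction on $j$ now proves both assertions about $x[c]$ for $c<s+j\theta_1$. Lemma 4.1, applied to $C$, gives the assertions about $Cx$. ∎

**Remark 4.1.** The proof for $X(\cdot,s)$ uses the coefficients only on a neighborhood of $t\ge s$. It therefore applies under the hypotheses of [B-1, Theorem 5.2], and strengthens the conclusion of that theorem from quasi piecewise analytic to pwa.

The next theorem places no regularity assumption on the initial function.

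**Theorem 4.2.** *For each $\varepsilon>0$ there is a function $\mu:\mathbb R\to\{0,1,2,\dots\}$, depending only on $M$, $C$ and $\varepsilon$, such that $E_\varepsilon=\{\mu>0\}$ is discrete and the following holds. Let $c>\sigma+N+\varepsilon$, and let $\Delta$ be either of the intervals*
$$
(c-n\tau-\varepsilon,\ c),\qquad(c,\ c+n\tau+\varepsilon).
$$
*Consider the outputs $y=Cx$ of solutions $x$ on $(\sigma,\infty)$.*

(i) *If $c\notin E_\varepsilon$ and $y$ is analytic on $\Delta$, then $y$ is analytic at $c$.*

(ii) *The germs $y[c]$ of the outputs which vanish on $\Delta$ form a space of dimension at most $\mu(c)$.*

*Proof.* We shall eliminate $x$ from finitely many instances of (4.1) and of the corresponding relation for $C$.

*Step 1: counting.* The lags lie in a finitely generated subgroup of $\mathbb R$. Choose a basis $h_1,\dots,h_k$ of it with $h_1>0$. After dividing $h_1$ by a large integer, which enlarges the group, we may assume $(2n+1)h_1<\varepsilon$. For an integer $R\geq 0$ let
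$$
\Gamma_R=\Big\{\sum j_ih_i:\ j_i\in\mathbb Z,\ |j_i|\le R\text{ for }i\ge2\Big\},
$$
and choose $R_0$ so that $\Gamma_{R_0}$ contains the lags. Define
$$
F=\Gamma_R\cap[0,N+\varepsilon),\qquad G=\Gamma_R\cap[0,n\tau+\varepsilon),\qquad
W=\Gamma_{R+R_0}\cap[0,N+\tau+\varepsilon).
$$
A point of $F$ plus a lag of $M$ lies in $W$. So does a point of $G$ plus a lag of $C$.

A half-open interval of length $a$ contains between $a/h_1-1$ and $a/h_1+1$ points of each coset of $h_1\mathbb Z$. With $b=n(N+\tau+\varepsilon)/h_1$, it follows that
$$
n|F|+|G|\ge(2R+1)^{k-1}\big(b+\varepsilon/h_1-n-1\big),\qquad
n|W|\le(2R+2R_0+1)^{k-1}(b+n).
$$
We may therefore fix $R$ so large that
$$
n|F|+|G|>n|W|. \tag{4.2}
$$

*Step 2: a relation at every time.* Let $t_0\in\mathbb R$, and regard the components of $x[t_0-\gamma]$, $\gamma\in W$, as unknowns. For $\gamma\in F$, the left side of (4.1) at $t_0-\gamma$ supplies $n$ *equation rows*. For $\gamma\in G$, the expression in Lemma 4.1 for $y[t_0-\gamma]$ supplies one *output row*. All of these are translates by $t_0$ of fixed rows of global pairs. By (4.2) they are dependent.

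Choose a minimal dependent subfamily at one value of $t_0$. By Lemma 3.4, applied to this family and to its subfamilies, it is minimal dependent at *every* $t_0$. Thus at every $t_0$ it satisfies a nontrivial relation, and all coefficients of any such relation are nonzero.

Let $F'\subset F$ and $G'\subset G$ be the sets of indices that occur in the subfamily. We claim that $G'$ is nonempty and that no element of $F'$ is less than $\min G'$. Otherwise $\gamma=\min F'$ lies below every element of $G'$. The columns belonging to $x[t_0-\gamma]$ then meet only the equation rows of index $\gamma$. In those columns, these rows are distinct rows of the invertible matrix $L_0[t_0-\gamma]$. Their coefficients would have to vanish, which proves the claim.

Applying a relation to the germs of $x$ gives
$$
\sum_{\gamma\in G'}P_\gamma\,y[t_0-\gamma]\sim0,\qquad\text{all }P_\gamma\ne0, \tag{4.3}
$$
provided that $t_0-\gamma>\sigma$ for all $\gamma\in F'$.

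*Step 3: the extreme terms.* Let $\alpha=\min G'$ and $\beta=\max G'$. Define $\mu_-(c)$ as the least value of $d(P_\alpha)$ among the nontrivial relations at $t_0=c+\alpha$. Define $\mu_+(c)$ as the least value of $d(P_\beta)$ among those at $t_0=c+\beta$. Put $\mu=\max(\mu_-,\mu_+)$. Translating the relations shows that $\mu$ vanishes in a punctured neighborhood of every point. Hence $E_\varepsilon$ is discrete.

Since $c>\sigma+N+\varepsilon$, relation (4.3) is valid for both choices of $t_0$. For $t_0=c+\alpha$, every point $t_0-\gamma$ with $\gamma\in G'$, other than $c$, lies in $(c-n\tau-\varepsilon,c)$. For $t_0=c+\beta$, every such point lies in $(c,c+n\tau+\varepsilon)$. So for either $\Delta$ there is a fixed $P\ne0$, with $d(P)\le\mu(c)$, such that $Py[c]\sim0$ whenever $y$ is analytic on $\Delta$. Now (i) follows from Lemma 3.1 and (ii) from Lemma 3.5. ∎

**Corollary 4.1.** *For all $s$ outside a countable set, and all $\eta\in\mathbb R^n$, the function $y=CX(\cdot,s)\eta$ has the following property. If a maximal open interval on which $y$ vanishes, or on which $y$ is analytic, is longer than $n\tau$, then it has no finite endpoint greater than $s+N$.*

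*Proof.* Such an endpoint $c$ is a singular point of $y$, so $c\in s+\Lambda$ by Theorem 4.1. By Theorem 4.2, $c\in E_{1/j}$ for all large $j$. Hence $s$ belongs to the countable set $\bigcup_j(E_{1/j}-\Lambda)$. ∎

**Remark 4.2.** If $M$ and $C$ are autonomous, the function $\mu$ just constructed is constant, and so is zero. There are then no exceptional instants.

## §5. Properties of the Attainable Sets.

Let (2.2) start from rest, with bounded measurable controls vanishing outside $[\sigma,T]$. Denote by $\mathcal A(\sigma,T)$ the space of resulting points $x(T)$, and by $\mathcal F(\sigma,T)$ the closure in $\mathcal C$ of the space of resulting states $x_T$. The system is *controllable on* $[\sigma,T]$ if $\mathcal A(\sigma,T)=\mathbb R^n$.

**Theorem 5.1.** *There are an integer $r$ and a discrete set $Z$ such that $\dim\mathcal A(\sigma,T)\le r$ for all $\sigma<T$, with equality whenever*
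$$
T\notin Z\qquad\text{and}\qquad T-\sigma>(n-1)\tau+\rho .
$$
*In particular, a system which is controllable on one interval is controllable on all of these intervals.*

*Proof.* By (2.4), $\eta\perp\mathcal A(\sigma,T)$ if and only if $y=B^\dagger X^\dagger(\cdot,-T)\eta$ vanishes on $(-\infty,-\sigma)$. Apply Corollary 4.1 to $M^\dagger$ and each row of $B^\dagger$. If $T-\sigma>N$ and $T$ avoids a countable set, this condition forces $y=0$ on $\mathbb R$. For such $T$, the space $\mathcal A(T-l,T)$ is therefore independent of $l>N$.

Next put $\Omega_T(t)=\big(B^\dagger X^\dagger(\cdot,-T)\big)(t-T)$. The dimension of $\mathcal A(T-l,T)$ is the rank of
$$
G_l(T)=\int_0^l\Omega_T(t)^\top\Omega_T(t)\,dt .
$$
The function $t\mapsto X^\dagger(t-T,-T)$ is the fundamental matrix, with initial time $0$, of the equation whose coefficients are shifted by $-T$. For $0\le t\le l$, the shifted coefficients of $M^\dagger$ and $B^\dagger$ are uniformly bounded holomorphic functions of $T$ near any real point. The successive approximations converge uniformly there, so $G_l$ is analytic in $T$.

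The rank of $G_l$ thus equals its maximum $r(l)$ outside a discrete set. The function $r(l)$ is nondecreasing, and by the first paragraph it has a constant value $r$ for $l>N$.

Finally, choose $l_0>N$ with $\Lambda\cap(N,l_0)=\emptyset$. By Theorem 4.1, each $\Omega_T$ is analytic on $(N,l_0)$. Hence $\mathcal A(T-l,T)=\mathcal A(T-l_0,T)$ for $N<l\le l_0$ and every $T$. We may take $Z=\{T:\operatorname{rank}G_{l_0}(T)<r\}$. ∎

**Remark 5.1.** The theorem also covers the nonlinear dependence on the control used in [B-1, (5.1)]. Let $\dot x=Mx+h(u(t),t)$ with a fixed initial function and $u(t)\in U$. Assume that $U$ is compact and that $h$ is continuous and is analytic in $t$.

The functional $\eta^\top x(T)$ is constant on the attainable set exactly when $\eta^\top X(T,s)\big(h(u,s)-h(u',s)\big)$ vanishes on $(\sigma,T)$ for all $u,u'\in U$. Form $B$ from finitely many of the columns $h(u,\cdot)-h(u',\cdot)$, chosen to make $r$ as large as possible. The attainable set then always has dimension at most $r$. It has dimension $r$ when $T\notin Z$ and $T-\sigma>(n-1)\tau$.

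Let $\mathcal D(\sigma,T)$ be the space of values $x(T)$ of uncontrolled solutions with $x_\sigma\in\mathcal C$. The system is *pointwise degenerate* on $[\sigma,T]$ if this is a proper subspace of $\mathbb R^n$.

**Theorem 5.2.** *For every $T$ outside a countable set the following hold.*

(i) *For every $\eta$, each component $\omega_j$ of the switching function either vanishes on all of $(-\infty,T-N)$, or vanishes on no subinterval of it longer than $n\tau$.*

(ii) *The space $\mathcal D(\sigma,T)$ is the same for all $\sigma<T-(n-1)\tau$.*

*Proof.* Assertion (i) is Corollary 4.1 for $M^\dagger$ and the rows of $B^\dagger$, with time reversed.

For (ii), use (2.3) and the density of $C^1$ initial functions. They show that $\eta\perp\mathcal D(\sigma,T)$ if and only if $X^\dagger(\cdot,-T)\eta$ vanishes on $(-\sigma,\infty)$. Apply Corollary 4.1 to each coordinate, with $\rho=0$. For $\sigma<T-(n-1)\tau$, the condition is then equivalent to vanishing on $(-T+(n-1)\tau,\infty)$, which does not involve $\sigma$. ∎

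**Remark 5.2.** Suppose that $|u_j|\le1$ for each $j$. By the maximal principle [B-1, Theorem 4.1], a time optimal control maximizes some functional $\eta^\top x(T)$ with $\eta\ne0$. Thus $u_j=\operatorname{sgn}\omega_j$ almost everywhere on $\{\omega_j\ne0\}$. By Theorem 4.1, $u_j$ is bang-bang with finitely many switchings, apart from finitely many singular arcs on which $\omega_j=0$. Assertion (i) restricts the lengths of these arcs.

**Theorem 5.3.** *The following hold with no exceptional times.*

(i) *If $\sigma'<\sigma<T-n\tau-\rho$, then $\mathcal F(\sigma,T)$ has finite codimension in $\mathcal F(\sigma',T)$.*

(ii) *If $T'>T>\sigma+n\tau$, then $\ker S(T,\sigma)$ has finite codimension in $\ker S(T',\sigma)$.*

*Proof of (i).* Represent a functional on $\mathcal C$ by a vector measure $\nu$ on $[T-\tau,T]$, and put
$$
z(t)=\int X^\dagger(t,-r)\,d\nu(r),\qquad y=B^\dagger z .
$$
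Then $z$ vanishes for $t<-T$ and solves $\dot z=M^\dagger z$ on $(-T+\tau,\infty)$. Let $V(c)$ be the space of measures for which $y$ vanishes on $(-\infty,c)$. By (2.4) and Fubini's theorem, the annihilators of $\mathcal F(\sigma,T)$ and $\mathcal F(\sigma',T)$ are $V(-\sigma)$ and $V(-\sigma')$.

Choose $\varepsilon$ with $-\sigma>-T+\tau+N+\varepsilon$. Let $\mu$ be the sum of the functions given by Theorem 4.2 for the rows of $B^\dagger$. Let $c_1<\dots<c_k$ be the points of $[-\sigma,-\sigma')$ at which $\mu>0$, and put $c_{k+1}=-\sigma'$.

If $y$ vanishes up to a time $c\ge-\sigma$, then by Theorem 4.2(i) it continues to vanish until a point with $\mu>0$ is reached. Therefore $V(-\sigma)=V(c_1)$, and $V(c_{i+1})$ is the kernel of the map $\nu\mapsto y[c_i]$ on $V(c_i)$. By Theorem 4.2(ii), this map has rank at most $\mu(c_i)$. By the Hahn–Banach theorem, the codimension in question is at most $\sum_{i\le k}\mu(c_i)$.

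*Proof of (ii).* An initial function lies in $\ker S(T,\sigma)$ if and only if its solution vanishes on $(T-\tau,\infty)$. Choose $\varepsilon$ with $T-\tau>\sigma+(n-1)\tau+\varepsilon$, and let $\mu$ be the sum of the functions given by Theorem 4.2 for the $n$ coordinates of $x$. Repeat the preceding argument, moving leftward from $T'-\tau$ to $T-\tau$. The codimension is at most the sum of $\mu$ over $(T-\tau,T'-\tau]$. ∎

For autonomous systems both codimensions are zero by Remark 4.2, and we recover the classical bounds.

## §6. The Rank of the Solution Operator.

In this section $\Lambda$ is generated by the lags of $M$ alone, and we add the following hypothesis.

(G) *Each kernel $H_i$ of $M$ extends analytically to $\mathbb R^2$.*

It holds automatically when there are only point lags. We need one lemma on the algebraic index $\operatorname{ind}U=\dim\ker U-\operatorname{codim}\operatorname{ran}U$.

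**Lemma 6.1.** *Let $\mathcal E=C(\mathbb R,\mathbb C^n)$, and let $\pi$ denote restriction to a compact interval. For $0\le\lambda\le1$, let $U_\lambda,V_\lambda$ be linear operators on $\mathcal E$ with*
$$
V_\lambda U_\lambda=I-K_\lambda\pi,\qquad U_\lambda V_\lambda=I-K'_\lambda\pi .
$$
*Suppose that $\pi K_\lambda$ and $\pi K_\lambda'$ are compact and depend continuously on $\lambda$ in norm. Then $\operatorname{ind}U_\lambda$ is finite and independent of $\lambda$.*

*Proof.* Omit $\lambda$, and put $R=K\pi$ and $R'=K'\pi$. For any linear maps $A$ and $A'$, the operators $I-AA'$ and $I-A'A$ have isomorphic kernels and isomorphic cokernels. Hence so do $(\zeta-R)^j$ and $(\zeta-\pi K)^j$ for $\zeta\ne0$. Riesz theory for $\pi K$ now gives, for large $j$,
$$
\mathcal E=\ker(\zeta-R)^j\oplus\operatorname{ran}(\zeta-R)^j .
$$
The dimension of the first summand is the algebraic multiplicity $e(\zeta)$ of $\zeta$ for $\pi K$, and $\zeta-R$ is bijective on the second summand. There is a similar decomposition for $R'$, with multiplicity $e'(\zeta)$.

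Since $UR=R'U$ and $VR'=RV$, the operators $U$ and $V$ respect these decompositions. For $\zeta\ne0,1$, both $VU$ and $UV$ are bijective on the first summands, so $e(\zeta)=e'(\zeta)$. For $\zeta=1$ they are bijective on the second summands, so $\operatorname{ind}U=e(1)-e'(1)$. Hence, for any $0<a<1$,
$$
\operatorname{ind}U=\sum_{|\zeta-1|<a}e(\zeta)-\sum_{|\zeta-1|<a}e'(\zeta).
$$
Choose $a$ so that the circle $|\zeta-1|=a$ avoids both spectra. Each sum is then the rank of a Riesz projection, and is locally constant in $\lambda$. ∎

**Theorem 6.1.** *Under hypothesis (G), exactly one of the following holds.*

(a) *The operator $S(T,\sigma)$ has infinite rank for all $T\ge\sigma$.*

(b) *The solutions on the whole line are analytic and form a space $\mathcal N$ of dimension $n$. Every solution with $x_\sigma\in\mathcal C$ agrees on $[\sigma+(n-1)\tau,\infty)$ with a member of $\mathcal N$. In particular, $S(T,\sigma)$ has rank $n$ for all $T\ge\sigma+n\tau$.*

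*Proof.* *Step 1: a series for $X$.* Consider matrix pairs $P=(a,k)$ with $a$ analytic on $\mathbb R$ and $k$ analytic on $\mathbb R^2$, multiplied by (3.1). By (G), the $L_i$ are such pairs. So is $L_0^{-1}$, because its Neumann series converges on $D\times D$ for a sufficiently thin complex rectangle $D$ about any compact interval.

Form the ring of series $\sum_{\gamma\in\Lambda}P_\gamma\delta^\gamma$, with the rule
$$
\delta^\gamma(a,k)=\big(a(t-\gamma),k(t-\gamma,s-\gamma)\big)\,\delta^\gamma .
$$
It acts on locally integrable functions that vanish on a left half-line by
$$
(P\delta^\gamma f)(t)=a(t)f(t-\gamma)+\int_{-\infty}^{t-\gamma}k(t,s+\gamma)f(s)\,ds. \tag{6.1}
$$
Under this action $\sum M_i\delta^{\theta_i}$ is $M$.

Since $\Lambda$ is discrete and $L_0$ is invertible, $\mathbf L=\sum L_i\delta^{\theta_i}$ has a two-sided inverse $\mathbf Q=\sum Q_\gamma\delta^\gamma$. The integrated equation for $X$ reads $\mathbf LX(\cdot,s)=\mathbf 1_{[s,\infty)}I$. Therefore
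$$
X(t,s)=\sum_{\gamma\in\Lambda}k_\gamma(t,s+\gamma)\,\mathbf 1_{\{t\ge s+\gamma\}}, \tag{6.2}
$$
where $k_\gamma$ is the kernel of $Q_\gamma J$. If $Q_\gamma\neq0$, then $k_\gamma$ is a nonzero analytic function on $\mathbb R^2$, and $k_\gamma(\cdot,s+\gamma)$ vanishes identically only for a discrete set of $s$. So for $s$ outside a countable set, the singular points of $X(\cdot,s)$ are exactly the points $s+\gamma$ with $Q_\gamma\ne0$.

*Step 2: infinitely many $Q_\gamma$ are nonzero.* If $\gamma>0$ and $Q_\gamma\neq0$, the equation $\mathbf{LQ}=I$ shows that $Q_{\gamma-\theta_i}\ne0$ for some $i\geq1$. Hence every closed interval of length $\tau$ in $[0,\infty)$ contains a $\gamma$ with $Q_\gamma\ne0$.

Fix $T\ge\sigma$. For all but countably many $s<\sigma-\tau$, some column of $X(\cdot,s)$ is singular at a point of $(T-\tau,T)$. Choose infinitely many such $s$, pairwise incongruent modulo the group generated by the lags. The corresponding columns have disjoint sets of singular points, so their restrictions to $[T-\tau,T]$ are linearly independent. These restrictions lie in the range of $S(T,\sigma)$, and (a) holds.

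*Step 3: finitely many $Q_\gamma$ are nonzero.* Now $X(\cdot,s)$ is analytic on a right half-line. Corollary 4.1, applied to each coordinate, and Step 1 show that $Q_\gamma=0$ for $\gamma>(n-1)\tau$. The analytic function
$$
Y(t,s)=\sum_\gamma k_\gamma(t,s+\gamma)
$$
thus equals $X(t,s)$ for $t\ge s+(n-1)\tau$. By analytic continuation, $Y(\cdot,s)$ solves $\dot x=Mx$ on $\mathbb R$.

By (2.3), a solution with a $C^1$ initial function at $\sigma$ agrees on $[\sigma+(n-1)\tau,\infty)$ with the analytic solution $\int Y(\cdot,s)f(s)\,ds\in\mathcal N$. This applies to a member of $\mathcal N$ for every $\sigma$, so all members of $\mathcal N$ are analytic. Once we know that $\dim\mathcal N=n$, the rest of (b) follows by the density of $C^1$ initial functions.

We shall also use the fact that $\dot x=Mx+f$ has a solution on $\mathbb R$ for every continuous $f$. Indeed, the function
$$
\int_{-j}^\infty X(t,s)f(s)\,ds-\int_{-j}^0Y(t,s)f(s)\,ds
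$$
solves this equation for $t>-j$, and on each compact interval it is independent of $j$ for large $j$.

*Step 4: the dimension of $\mathcal N$.* For a finite series $\mathbf P$, let $\mathbf P^\circ$ be the operator on $\mathcal E$ obtained by replacing the lower limit $-\infty$ in (6.1) by $0$. For $P=(a,k)$, Fubini's theorem gives
$$
\big[(P\delta^\gamma)^\circ(P'\delta^{\gamma'})^\circ f-(P\delta^\gamma P'\delta^{\gamma'})^\circ f\big](t)
=\int_0^{\gamma'}k(t,r+\gamma)\,\big((P'\delta^{\gamma'})^\circ f\big)(r)\,dr. \tag{6.3}
$$
The right side depends only on the restriction of $f$ to $[-\gamma',0]$. With $t$ confined to a compact interval, it is a compact operator of that restriction.

For $0\le\lambda\le1$, with $0^0=1$, the substitution $\delta^\gamma\mapsto\lambda^\gamma\delta^\gamma$ is a ring homomorphism. By (6.3), the operators
$$
U_\lambda=\Big(\sum\lambda^{\theta_i}L_i\delta^{\theta_i}\Big)^\circ,\qquad
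V_\lambda=\Big(\sum\lambda^\gamma Q_\gamma\delta^\gamma\Big)^\circ
$$
therefore satisfy the hypotheses of Lemma 6.1. The operators $U_0$ and $V_0$ are mutually inverse. Hence $\operatorname{ind}U_1=0$.

We have $\big(\sum M_i\delta^{\theta_i}\big)^\circ=M$. Formula (6.3) with $P=J$ and $\gamma=0$ then shows that $x-U_1x$ is a primitive of $Mx$. So the complexification of $\mathcal N$ is the inverse image under $U_1$ of the constant functions.

The constants and the range of $U_1$ together span $\mathcal E$. To see this, take $g\in\mathcal E$ and use Step 3 to solve $\dot w=Mw+Mg$. Then $g-U_1(g+w)$ is constant. It follows that
$$
\dim\mathcal N=\dim\ker U_1+\big(n-\operatorname{codim}\operatorname{ran}U_1\big)=n. \qquad ∎
$$

**Corollary 6.1.** *Under hypothesis (G), for each $\sigma$, the initial functions whose solutions vanish from some time on form a subspace of $\mathcal C$ of codimension $n$ or $\infty$. In particular, no feedback which produces a closed loop $\dot x=Mx$ satisfying (G) brings all solutions to rest in finite time.*

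*Proof.* In case (b) the codimension is $n$. In case (a) the subspace is the increasing union of the closed subspaces $\ker S(\sigma+j,\sigma)$, each of infinite codimension. By Baire's theorem, its sum with a finite dimensional subspace is never all of $\mathcal C$. ∎

**Remark 6.1.** Smoothness is not enough, as the construction in [W-2] shows. Let $b\in C^\infty$ be supported in $[1,2]$ with $\int b=-1$. Every solution of $\dot x=b(t)x(t-1)$ starting at time $0$ vanishes for $t\ge2$.

## §7. Sharpness of the Results.

**Example 7.1.** The chain $\dot x_1=u(t-\rho)$, $\dot x_{j+1}=x_j(t-\tau)$ for $1\le j<n$, is controllable on $[\sigma,T]$ exactly when $T-\sigma>N$. So the constant in Theorem 5.1 is sharp.

For Theorem 4.2, take the cycle $\dot x_j=x_{j+1}(t-\tau)$, with indices modulo $n$, and $y=x_1$. Its smooth solutions correspond to those of $y^{(n)}(t)=y(t-n\tau)$. Let $g$ be smooth with support $[0,a]$, where $0<a<n\tau$. For $j\le0$ let $g_j$ be its derivative of order $-j$, and for $j>0$ let $g_j$ be its $j$-fold primitive vanishing on the left. The locally finite sum
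$$
y(t)=\sum_{j\in\mathbb Z}g_{nj}(t-nj\tau)
$$
is a solution. It vanishes on $(a-n\tau,0)$ and is singular at both endpoints. Since $a$ may be arbitrarily small and $y$ may be translated, $n\tau$ cannot be replaced by a smaller number.

**Example 7.2.** At an exceptional terminal time the controllability time can be arbitrarily long, even with $n=3$, $m=1$, $\tau=1$ and $\rho=0$.

Let $f$ be a real entire function with $f(0)=1$ which has a zero of order $k$ at each positive integer $k$, and no other zeros. Then $b(t)=f'(t)/f(t-1)$ is entire. Fix an integer $k_0\geq1$. The functionals $p\mapsto\int_{k-1}^kpf$ are linearly independent on polynomials. We can therefore choose a polynomial $p$ such that $g(t)=\int_0^tpf$ vanishes at $0,\dots,k_0-1$ but not at $k_0$. Consider
$$
\dot z_1=0,\qquad\dot z_2=f'z_1+b(t)z_2(t-1),\qquad\dot z_3=pz_2,\qquad y=fz_3-gz_2 .
$$
The solution with zero history and $z(0)=(1,1,0)^\top$ satisfies, for $t\geq 0$,
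$$
z_2=\sum_{0\le k\le t}f(t),\qquad z_3=\sum_{0\le k\le t}\big(g(t)-g(k)\big),\qquad y=-f(t)\sum_{0\le k\le t}g(k).
$$
Its output vanishes up to time $k_0$ and no further.

If instead $z(0)=(0,\alpha,\beta)^\top$, then $y=\beta f+\alpha\big(f\int_0^tp-g\big)$ on $[0,1]$. Evaluating at $0$ and then differentiating shows that this vanishes only when $\alpha=\beta=0$.

Now take this system as $M^\dagger$ and its output operator as $B^\dagger$. By (2.4), the resulting system (2.2) is controllable on $[\sigma,0]$ if and only if $\sigma<-k_0$. Thus the set $Z$ in Theorem 5.1 cannot be omitted, and the codimension in Theorem 5.3(i) can be positive.

**Example 7.3.** Henry's bound also fails without exceptional instants, even for polynomial coefficients. Consider
$$
\dot x_1=z(t-1),\qquad\dot x_2=(t-t^2)\,z(t-1),\qquad\text{where } z(t)=tx_1(t)-x_2(t).
$$
Set $x_1=0$ for $t\ge0$ and $x_1=e^{1/t}$ on $[-1,0)$. Then
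$$
t^2\dot x_1(t)+x_1(t)=\ddot x_1(t+1)
$$
for $t\ge-1$. Solving this equation backward by steps extends $x_1$ smoothly to $\mathbb R$. Put $x_2(t)=tx_1(t)-\dot x_1(t+1)$. Then $z(t-1)=\dot x_1(t)$ and $\dot x_2=(t-t^2)\dot x_1$, so $x$ is a solution on the whole line.

This solution comes to rest exactly at $t=0$, however early the initial time is taken. Hence the codimension in Theorem 5.3(ii) can be positive.
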